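# The Limiting Precision and Recall of NetInf on Random Networks of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NetInf algorithm infers a hidden network from infection times by greedily maximizing a submodular likelihood score. Its output provably has a high score, but this does not say how many of its edges are right. We compute that number asymptotically for directed Erdős–Rényi networks with $n$ nodes and mean degree $c\ln n$. We assume uniformly random sources, exponential incubation times, a constant transmission probability, an external influence parameter $\varepsilon\le 1/n$, and any number $m\ge(\ln n)^7$ of cascades.

Let $H>1$ be the limiting ratio of maximum to average in-degree. The break-even point of NetInf converges to $1/H$. This equals $1/e$ at $c=1$ and tends to zero with $c$, although the online bound certifies that the output is within a factor $1-O(1/\log n)$ of optimal. This order of error is the threshold for recovery. Among networks with the correct number of edges, one with no true edge attains it, while every $(1-o(1/\log n))$-approximation contains almost all true edges.

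**Keywords:** network inference, information cascades, greedy algorithms, first passage percolation

## 1. Introduction

When news or a disease spreads through a population, we can often record when each individual is reached, but not by whom. Gomez-Rodriguez, Leskovec and Krause [2010] introduced NetInf to reconstruct the underlying network from such records. They support the algorithm in two ways. First, its objective is submodular, so the greedy output achieves a fraction $1-1/e$ of the optimum, and an online bound typically certifies much more. Second, in simulations it finds about 90% or more of the true edges on several kinds of network, including Erdős–Rényi graphs.

It is natural to hope that the first statement can be strengthened to explain the second. Does NetInf find the true network once it has enough cascades? If it does not, how close to optimal must a solution be before its edges can be trusted?

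**Our approach to the accuracy of network inference.** We answer both questions for directed Erdős–Rényi networks of mean degree $d=c\ln n$. The cascades come from NetInf's own exponential model with uniformly random sources. The algorithm knows the transmission parameters, uses any $\varepsilon\le1/n$, and receives any number $m\ge(\ln n)^7$ of cascades. The maximum in-degree is $(H+o(1))d$, where $H>1$ solves

$$c\,(H\ln H-H+1)=1. \tag{1}$$

We prove that if NetInf selects $b$ times as many edges as the true network has, its recall converges to

$$\min\{1,\ (b-1+1/H)_+\}$$

(Theorem 1). Thus the edges that it ranks highest are almost all false. With the correct number of edges, precision and recall both converge to the average in-degree divided by the maximum in-degree. More data does not help.

The objective itself does identify almost all of the network. An approximation ratio of $1-o(1/\log n)$ guarantees almost full recovery, whereas a ratio of $1-O(1/\log n)$ does not guarantee one correct edge (Theorem 2). So no constant ratio below one, however much better than $1-1/e$, implies any accuracy.

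The mechanism is as follows. The objective mainly rewards giving a node $v$ some candidate parent that is infected before $v$. We show that nodes race to be infected at rates proportional to their in-degrees. An unrelated node of maximum in-degree is therefore $H$ times as useful as an ordinary one. A true parent earns a bonus for the cascades in which it infects $v$, but the bonus matters only after $v$ has received $(1-1/H)d$ false parents. The main difficulty is to prove the race law in one fixed network, simultaneously for all the sets that an adaptive algorithm might examine.

Section 2 states the problem. Section 3 computes the marginal gains of the objective, and Section 4 derives the two theorems. Sections 5 and 6 discuss related work and limitations.

## 2. Diffusion network inference on a random network

### 2.1 Problem statement

Fix $c>0$ and $\beta\in(0,1]$, and let $d=c\ln n$. The hidden network $G^*=(V,E^*)$ has $n$ nodes. Each ordered pair of distinct nodes is an edge independently with probability $d/n$. We call the in-neighbors of $y$ its *parents* and write $d_y$ for their number.

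**Cascade transmission model.** A cascade starts at time $0$ at a uniformly random source $s$. Each edge $e$ has an independent delay $Z_e$. With probability $\beta$ the delay is exponential with mean one, which fixes the unit of time. Otherwise it is infinite. Let $\operatorname{dist}(x,y)$ be the least total delay of a directed path from $x$ to $y$. We observe the times $t_y=\operatorname{dist}(s,y)$ in $m$ independent cascades. Finite times are almost surely distinct. For a set $S$ put $t_S=\min_{y\in S}t_y$, with $t_\emptyset=\infty$.

Throughout, $m=m(n)\ge(\ln n)^7$ and $0<\varepsilon=\varepsilon(n)\le1/n$ are arbitrary.

### 2.2 The NetInf objective

Given a candidate network $G$, NetInf assigns to a transmission from $u$ to a later node $v$ the weight $\beta e^{-(t_v-t_u)}$ if $(u,v)\in G$, and $\varepsilon e^{-(t_v-t_u)}$ otherwise. The score of a cascade is the log-weight of its best propagation tree, minus the same quantity for the empty network. The best tree chooses a parent for each node separately [Gomez-Rodriguez et al. 2010, Section 3.1].

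Let $L=\ln(\beta/\varepsilon)$, so that $L=\Omega(d)$. Let $t_v^-$ be the last infection time before $t_v$. If $v$ has parent set $S$ in $G$, its contribution to the score is $L\varphi_v(S)$, where

$$\varphi_v(S)=\max_{u\in S:\ t_u<t_v<\infty}\Big(1-\frac{t_v^--t_u}{L}\Big)_+\in[0,1] \tag{2}$$

and an empty maximum is zero. Let $f_v(S)$ be the average of $\varphi_v(S)$ over the observed cascades. Up to the factor $mL$, the objective is

$$F(G)=\sum_v f_v(S_v),\qquad S_v=\{u:(u,v)\in G\}.$$

Each $f_v$ is monotone and submodular. NetInf repeatedly adds an edge of largest marginal gain, breaking ties arbitrarily. We write $\hat G_k$ for its first $k$ edges.

The *recall* of $\hat G_k$ is $|\hat G_k\cap E^*|/|E^*|$, and its *precision* is $|\hat G_k\cap E^*|/k$. Their common value at $k=|E^*|$ is the *break-even point*. The *online bound* [Leskovec et al. 2007] on the best score of $k$ edges is $F(\hat G_k)$ plus the $k$ largest remaining marginal gains.

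**Conventions.** "With high probability" means with probability tending to one as $n\to\infty$. A quantity is *negligible* if it is smaller than every fixed power of $1/d$. Implied constants may depend on fixed parameters, but not on the nodes and sets under discussion. Hops, balls, cycles and connectivity ignore edge directions, and two opposite edges form a cycle.

| Symbol | Value | Role |
|---|---|---|
| $\tau$ | $1/(\beta c)$ | Typical infection time |
| $w,\ w'$ | $(\ln d)^3/d,\ \ d^{-1/5}$ | Narrow and wide windows around $\tau$ |
| $T$ | $\tau+w'$ | Time horizon |
| $R$ | $150$ | Depth of neighborhoods |
| $\delta,\ \sigma$ | $1/\ln d,\ \ d^{-1/4}$ | Tolerances for degrees |
| $\nu$ | $e^{-(\ln d)^2/5}$ | A negligible probability |
| $\gamma$ | $1/(200H)$ | Error exponent |

*Table I. Symbols used in the proofs.*

## 3. The order of infections and the marginal gains

### 3.1 Structure and timing

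Call $y$ a *hub* if $d_y\ge(H-\delta)d$, and *regular* if $|d_y-d|\le d^{0.7}$. Call $v$ *typical* if $v$ and its parents are regular, and the ball of radius $20R$ around $v$ induces a tree with no hub.

**Lemma 1.** *With high probability:*

*(a) All in- and out-degrees are at most $(H+\delta)d$. There are $n^{o(1)}$ hubs, and at least $d^2$ of them have in-degree at least $(H-\delta/2)d$.*

*(b) Every node $y$ has at most $d^{0.7}$ irregular parents, and $\sum_{x\to y}|d_x-d|\le\sigma d^2$. The same holds in the reversed network.*

*(c) In every connected subgraph on at most $100R$ nodes, the number of hubs plus the number of independent cycles is at most one.*

*(d) All but a negligible fraction of the nodes are typical.*

*Proof.* The in-degrees are independent binomials. Uniformly for $x$ near $H$,
$$\Pr(d_y\ge xd)=\exp\big(-d(x\ln x-x+1)+O(\ln d)\big).$$
By (1), for $z\in\{\delta,-\delta/2,-\delta\}$ the expected number of in-degrees at least $(H+z)d$ is $\exp(-(1+o(1))zd\ln H)$. The Markov and Chebyshev inequalities give (a). Out-degrees follow by symmetry.

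A node is irregular with probability $p_0\le2e^{-d^{0.4}/4}$. Condition on the at most $2Hd$ parents of $y$. More than $d^{0.7}$ of them are irregular with probability at most $(2Hdp_0)^{d^{0.7}}=o(1/n)$. The sum in (b) is then $O(d^{1.7})$.

The expected number of connected subgraphs with $j\le100R$ nodes, $j-1+r$ edges and $h$ marked hubs is at most $n^{1-r-h+o(1)}$. This proves (c).

The same count shows that there are $n^{o(1)}$ cycles of length at most $100R$. Hence only $n^{o(1)}$ nodes are within $20R$ hops of a hub or such a cycle. Markov's inequality for the number of irregular nodes, together with (a), completes (d). ∎

By (c), a ball of radius $20R$ contains at most one cycle, and none if it contains a hub.

**Lemma 2.** *With high probability $G^*$ has the following properties, where probabilities are conditional on $G^*$.*

*(a) For an independent uniformly random node $x$, $\Pr(|t_x-\tau|>w)\le\nu/2$.*

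*(b) For all $y$ and $t\ge0$, both $\sum_x\Pr(\operatorname{dist}(x,y)\le t)$ and $\sum_x\Pr(\operatorname{dist}(y,x)\le t)$ are at most $2He^{\beta d(1+\sigma)t}$.*

*Proof.* A path of $\ell$ edges has delay at most $t$ with probability at most $(\beta t)^\ell/\ell!$. Put $z(y)=\max(1,d_y/d)$. Lemma 1(b) gives $\sum_{x\to y}z(x)\le(1+\sigma)d\,z(y)$. So at most $2H((1+\sigma)d)^\ell$ walks of length $\ell$ end at $y$. The same bound holds for walks starting at $y$. Summing over $\ell$ proves (b).

For (a), let $\mu=(\ln d)^2$. By Markov's inequality it suffices to prove the bound $O(e^{-\mu/3})$ after averaging over $G^*$. Counting paths gives
$$\Pr(t_x\le\tau-w)\le e^{\beta d(\tau-w)}/n=e^{-\beta(\ln d)^3}.$$

For the upper tail, give each ordered pair $e$ an independent standard exponential length $X_e$. Define $Z_e$ by $(\beta d/n)(1-e^{-Z_e})=1-e^{-X_e}$, with $Z_e=\infty$ if there is no solution. This generates the infection times averaged over $G^*$.

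As in Janson [1999], $n$ times the $X$-distance from $s$ to $x$ is a sum of independent exponentials with means $1/i+1/(n-i)$ for $1\le i\le J$, where $J$ is independent and uniform on $\{0,\dots,n-1\}$. Given $J$, its exponential moment at $1/3$ is $O\big((n^2/(n-J))^{1/3}\big)$. The average over $J$ is $O(n^{1/3})$. So the $X$-distance exceeds $(\ln n+\mu)/n$ with probability $O(e^{-\mu/3})$.

The expected number of paths from $s$ to $x$ that have length at most $(\ln n+\mu)/n$ and contain an edge longer than $2\mu/n$ is at most
$$\frac1n\sum_\ell \ell\,\frac{(\ln n-\mu)^\ell}{\ell!}\le e^{-\mu}\ln n.$$
Edges with $X_e\le2\mu/n$ satisfy $Z_e\le(1+O(\mu/d))\,nX_e/(\beta d)$. Outside the two exceptional events, therefore, $t_x\le\tau+O(\mu/d)\le\tau+w$. ∎

### 3.2 Randomizing the surroundings of a set

We next show that, as seen from a small set $A$, nodes more than $R$ steps upstream can be replaced by random nodes.

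Let $U$ be the set of nodes with a directed path of at most $R$ edges to $A$. The *depth* of a node is the least number of edges on such a path. Call $A$ *clean* if $|A|\le d^2$, every node of $U\setminus A$ has exactly one out-edge into $U$, and no edge leads from $A$ to $U\setminus A$. In that case $G^*[U]$ consists of the edges inside $A$ and a forest directed towards its roots in $A$.

The *entry edges* $1,\dots,K$ are the edges from $V\setminus U$ to $U$. They are exactly the in-edges of the nodes of depth $R$. Both $|U|$ and $K$ are $d^{O(1)}$.

Let $\omega$ consist of the source and the delays in $G^*-U$. Let $t'_x$ be the infection times in $G^*-U$, all infinite if $s\in U$. For $\mathbf x\in(V\setminus U)^K$, define times $\tilde t_y$ on $U$ as follows. Entry edge $i$ delivers the infection at time $t'_{x_i}+Z_i$, and the infection then spreads inside $G^*[U]$. In the *mixed model*, the $x_i$ are independent and uniform on $V\setminus U$.

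A *statistic* for $A$ is a $[0,1]$-valued function of the delays on edges into $A$ and the times of nodes of depth at most one, where times after $T$ are recorded as $\infty$.

**Lemma 3.** *Fix a list of $n^{O(d)}$ pairs $(A,\psi)$ before drawing $G^*$. With high probability, the following holds for every listed pair in which $A$ is clean and $\psi$ is a statistic for $A$. The expectations of $\psi$ for a cascade on $G^*$ and in the mixed model differ by $O(d^{-6})$. Moreover, in the mixed model all $t'_{x_i}$ lie within $w$ of $\tau$, except with negligible probability.*

The proof uses two classical inequalities. For martingale differences $\Delta_i$ and $q\ge2$,
$$\Big\|\sum\Delta_i\Big\|_q\le q\,\Big\|\Big(\sum\Delta_i^2\Big)^{1/2}\Big\|_q$$
[Burkholder 1988]. For nonnegative variables $\pi_i$, a filtration $(\mathcal F_i)$ and $r\ge1$,
$$\Big\|\sum\mathbb E[\pi_i\mid\mathcal F_i]\Big\|_r\le r\Big\|\sum\pi_i\Big\|_r.$$
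The second is the dual form of Doob's maximal inequality.

*Proof.* Suppose the conclusions of Lemmas 1 and 2 hold. For every node $y$,
$$\Pr(t_y\le\tau-w')\le2He^{\sigma\ln n-\beta dw'}\le\nu. \tag{3}$$
For $x\notin U$, let $p(x)$ be the probability that some path from $U$ to $x$, with only its first node in $U$, has delay at most $2w'$. Then:

- (i) $\Pr(t'_x\le\tau-w')\le\nu$ for every $x\notin U$.
- (ii) $\Pr(|t'_x-\tau|>w)\le\nu$ for uniformly random $x\notin U$.
- (iii) $\sum_xp(x)\le\sqrt n$.

Property (i) follows from (3), and (iii) from Lemma 2(b). For (ii), suppose $t_x\le\tau+w$ and $t'_x\neq t_x$. Then some $y\in U$ has $\operatorname{dist}(s,y)$ or $\operatorname{dist}(y,x)$ at most $(\tau+w)/2$. By Lemma 2(b) this has probability at most $n^{-1/2+o(1)}$, so Lemma 2(a) gives (ii). The last claim of the lemma follows from (ii).

Now return to the unconditioned random network and fix $(A,\psi)$. Reveal $U$, all edges other than entry edges, and the number of entry edges at each head. This determines whether $A$ is clean, whether the in-degrees in $U$ are at most $2Hd$, and whether (i)–(iii) hold. Suppose they all do.

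List the entry edges at each head in random order. The vector of true tails is then uniform on $(V\setminus U)^K$, conditioned on having no repetition at any one head. The conditioning event has probability at least $1/2$. At the cost of a factor two in failure probability, we may take $\mathbf x$ uniform.

*Concentration.* Let $g(\mathbf x)$ be the expectation of $\psi$ under the times $\tilde t$. Let $g_i(\mathbf x)$ be the same quantity with entry edge $i$ deleted. Let $\pi_i(\mathbf x)$ be the probability that some node of depth at most one is first reached, by time $T$, along a route starting with edge $i$. Then $|g-g_i|\le\pi_i$. Also $\sum_i\pi_i\le d^4$, because there are at most $d^4$ such nodes.

Such a route begins with $R$ specified edges. If $t'_{x_i}>\tau-w'$, each of them must have delay at most $2w'$. By (i),
$$\pi_i\le\eta:=\nu+(2w')^R=O(d^{-30}).$$
Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$. Since $g_i$ does not depend on $x_i$, the martingale differences of $g$ are $\Delta_i=(\mathbb E_i-\mathbb E_{i-1})(g-g_i)$. Hence $\Delta_i^2\le2\eta(\mathbb E_i\pi_i+\mathbb E_{i-1}\pi_i)$. With $q=d^4$, the two inequalities give
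$$\|g-\mathbb Eg\|_q\le q\sqrt{2\eta qd^4}=O(d^{-7}).$$
Thus $|g(\mathbf x)-\mathbb Eg|\le d^{-6}$ except with probability $e^{-d^4}$. Here $\mathbb Eg$ is the expectation in the mixed model.

By (iii), $\mathbb E\exp\sum_ip(x_i)\le2$. So $\sum_ip(x_i)\le d^4$ except with probability $2e^{-d^4}$. The list has $e^{O(d^2)}$ members, so with high probability both bounds hold at the true tails for all of them.

*Paths that leave $U$ and return.* Take the true tails, and suppose no node of $U$ is infected by time $\tau-w'$. The recorded values of $t$ and $\tilde t$ at depth at most one can differ only if a shortest path leaves $U$ and returns. Let $i$ be its last entry edge. The excursion from $U$ to $x_i$ has delay at most $2w'$, and so does each of the next $R$ edges. These events involve disjoint sets of edges. The probability of a discrepancy is therefore at most $|U|\nu+\eta\sum_ip(x_i)=O(d^{-26})$. ∎

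### 3.3 A race with rates proportional to in-degree

In the mixed model, let $t^\circ_y$ be the time at which $y$ is infected when the edges inside $A$ are removed. Given $\omega$, the times $t_y^\circ$ for $y\in A$ are independent. The *hazard* of a time $\mathsf T$ is the function $t\mapsto-\ln\Pr(\mathsf T>t\mid\omega)$. All hazards below are finite and continuous. For $y\in A$, let $\rho_yd$ be its number of parents outside $A$.

**Lemma 4.** *Assume the conclusions of Lemma 1, and let $A$ be clean. For each $\omega$ there is a nondecreasing function $\Lambda$ such that, uniformly in time, $t_y^\circ$ has hazard $(\rho_y+O(\sigma))\Lambda$ for every $y\in A$. The arrival time along a forest edge from a regular node of depth one has hazard $(1+O(\sigma))\Lambda/d$.*

*Proof.* Adding an independent delay $Z$ changes a hazard $\lambda$ into $\Gamma(\lambda)(t)=-\ln\mathbb Ee^{-\lambda(t-Z)}$, where $\lambda=0$ on $[-\infty,0]$. The map $\Gamma$ is monotone. By Jensen's inequality, $\Gamma(\alpha\lambda)\le\alpha\Gamma(\lambda)$ for $\alpha\ge1$, and the reverse holds for $0\le\alpha\le1$. So if a hazard lies between $(1-\zeta)\lambda$ and $(1+\zeta)\lambda$, its image lies between $(1-\zeta)\Gamma(\lambda)$ and $(1+\zeta)\Gamma(\lambda)$.

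Let $\lambda_R$ be the common hazard of the times $t'_{x_i}+Z_i$, and put $\lambda_r=\Gamma(d\lambda_{r+1})$. We claim that a node of depth $r$ with $D$ incoming forest or entry edges has hazard within $C_r\sigma d\lambda_r$ of $D\lambda_r$, for a constant $C_r$.

Hazards add under independent minima, so the claim holds with $C_R=0$. If it holds at depth $r+1$, a node $x$ of that depth contributes $\lambda_r$ with relative error at most $|d_x-d|/d+C_{r+1}\sigma$. Summing with Lemma 1(b) gives the claim with $C_r=1+2HC_{r+1}$. Take $\Lambda=d\lambda_0$. ∎

We will not need to know $\Lambda$. Suppose that independent times $\mathsf T_i$ have hazards between $\rho_i^-\Lambda$ and $\rho_i^+\Lambda$, with $\rho_i^-\ge0$. Realize $\mathsf T_i$ as the first time its hazard reaches an independent standard exponential $X_i$. Evaluating the hazards at the earlier of two times shows that, almost surely,

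$$\begin{aligned}\mathsf T_i<\mathsf T_j&\ \Longrightarrow\ X_i/\rho_i^+<X_j/\rho_j^-,\\ X_i/\rho_i^-<X_j/\rho_j^+&\ \Longrightarrow\ \mathsf T_i<\mathsf T_j\ \text{ or }\ \mathsf T_i=\mathsf T_j=\infty.\end{aligned}\tag{4}$$

### 3.4 The marginal gain of an edge

Fix constants $B\ge2$ and $a_0\in(0,1/2)$. For a typical node $v$, call $S$ *admissible* if it consists of $h$ hubs and $j$ parents of $v$, where
$$h+j\le Bd,\qquad j\le(1-a_0)d,\qquad\text{and either } j=0\text{ or }h\ge d^{0.9}.$$
Put $a=1-j/d$, $W=\sum_{y\in S}d_y/d$ and $N=|S|+1$. Note that $W+a=\Theta(N)$. For $u\notin S\cup\{v\}$ put $\xi=d_u/d$ and

$$D(u\mid S)=\frac1{W+a}\left[\frac{a\,\xi}{W+a+\xi}+\frac{\mathbf 1\{(u,v)\in E^*\}}{d}\right].$$

**Proposition 1.** *With high probability, for every typical $v$, every admissible $S$ and every $u\notin S\cup\{v\}$,*

$$\Pr(t_v<t_S)=(1+O(\sigma))\,\frac a{W+a}, \tag{5}$$
$$\Pr(t_u<t_v<t_S)=D(u\mid S)+O(\sigma/N^2), \tag{6}$$
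$$f_v(S\cup\{u\})-f_v(S)=D(u\mid S)+O(d^{-\gamma}/N^2). \tag{7}$$

*Moreover, $F(G^*)=n-o(n/d)$.*

*Proof.* Each statistic below is specified by $O(d)$ nodes, so Lemma 3 applies to all of them at once.

*Step 1: a clean set.* If $u$ is within $5R$ hops of $v$ or of a hub in $S$, let $Y$ be the nodes of a shortest connecting path. Otherwise, if the ball of radius $R$ around $u$ contains a cycle, let $Y$ consist of the cycle and a shortest path from $u$ to it. Otherwise let $Y=\{u\}$.

Let $A=S\cup\{v\}\cup Y$. By Lemma 1(c) and typicality, the connected pieces of $A$ are more than $2R+1$ hops apart. Every cycle in the $R$-neighborhood of a piece lies inside that piece. Contracting the pieces therefore turns their neighborhoods into disjoint, nonadjacent trees, so $A$ is clean.

The edges inside $A$ are those from parents in $S$ to $v$, and $O(1)$ others, which we call *links*. In the same way, $S'\cup\{v\}$ is clean and has no links for every $S'\subseteq S$.

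*Step 2: the time window.* Consider the mixed model for any of these sets. Let $\mathcal W$ be the event that all $t'_{x_i}\ge\tau-w$ and $t_v^\circ\le\tau+(R+2)w$.

Starting at $v$, move backwards through the forest along edges of delay at most $w$ with regular tails, and finish with an entry edge of delay at most $w$. There are $\Omega(d)$ candidates at each step, so each step fails with probability $e^{-\Omega(dw)}$. By the last claim of Lemma 3, $\mathcal W$ fails with negligible probability.

In particular, $\Pr(t_v>T)=O(d^{-6})$ in both the true and the mixed model. When $t_v\le T$, the events in (5) and (6) are determined by the recorded times. We may therefore compute their probabilities in the mixed model, on $\mathcal W$, with error $O(d^{-6})$.

*Step 3: the race.* Apply Lemma 4 and (4) to $t_u^\circ$, $t_v^\circ$ and $t_S^\circ$. Their rates are $\xi+O(\sigma)$, $a+O(\sigma)$ and $W(1+O(\sigma))$. For a standard exponential $X$,
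$$\mathbb E\big[(1-e^{-\alpha X})e^{-\alpha'X}\big]=\frac{\alpha}{(1+\alpha')(1+\alpha+\alpha')}.$$
Taking $\alpha=\xi/a+O(\sigma)$ and $\alpha'=(1+O(\sigma))W/a$ gives
$$\Pr(t_u^\circ<t_v^\circ<t_S^\circ)=\frac{a\xi}{(W+a)(W+a+\xi)}+O(\sigma/N^2). \tag{8}$$
The first implication in (4) also shows that, for distinct $z,z'\in A\setminus S$,
$$\Pr(t_z^\circ<t_S^\circ)=O(1/N),\qquad\Pr\big(\max(t_z^\circ,t_{z'}^\circ)<t_S^\circ\big)=O(1/N^2). \tag{9}$$

Now use the clean set $S\cup\{v\}$. There $\tilde t_v<\tilde t_S$ exactly when $t_v^\circ<t_S^\circ$, and (4) gives (5). If $u$ is a parent of $v$, race the arrival along $(u,v)$ against $t_S^\circ$ and the other forest arrivals at $v$. This gives
$$\Pr(t_v=t_u+Z_{uv}<t_S)=\frac{1+O(\sigma)}{d(W+a)}. \tag{10}$$

*Step 4: links.* Return to $A=S\cup\{v\}\cup Y$. Let $\mathcal E$ be the event that $\tilde t_u<\tilde t_v<\tilde t_S$ and $v$ is not infected along an edge $(u,v)$. Call a link *short* if its delay is at most $(R+3)w$. Links are short with probability $O(w)$, independently of each other and of $t^\circ$.

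If $\mathcal W$ holds and no link is short, nothing arrives along a link by time $t_v^\circ$. Then $\mathcal E$ coincides with the event in (8).

Suppose instead that $\mathcal E$ and $\mathcal W$ hold and some link is short. Let $z$ and $z'$ be the first nodes of $A$ on the fastest routes to $u$ and $v$. Both routes avoid $S$. So $z,z'\in(Y\cup\{v\})\setminus S$, the routes continue along short links only, and both $t_z^\circ$ and $t_{z'}^\circ$ are less than $t_S^\circ$.

By (9), the case $z\ne z'$ has probability $O(w/N^2)$. If $z=z'$, then $z\neq v$, and the two routes together use at least two links, because $\mathcal E$ excludes the single link $(u,v)$. This case has probability $O(w^2/N)$.

Since $N=O(d)$, both errors are $O(\sigma/N^2)$. Thus $\Pr(\mathcal E)$ equals the right side of (8). Adding (10) when $u$ is a parent proves (6).

*Step 5: incubation times.* If $t_S<t_v\le T$, let $\mathrm{gap}=t_v-\max\{t_y:y\in S,\ t_y<t_v\}$. Otherwise let $\mathrm{gap}=0$. Let $I$ be the indicator of $t_u<t_v<t_S$. When $t_v\le T$, definition (2) gives
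$$|\varphi_v(S\cup\{u\})-\varphi_v(S)-I|\le(TI+\mathrm{gap})/L. \tag{11}$$
The term $TI/L$ has expectation $O(1/(dN^2))$. We claim that $\mathbb E\,\mathrm{gap}/L=O(d^{-\gamma}/N^2)$.

Use the clean set consisting of $v$ and the hubs in $S$. It has no internal edges, and the parents of $v$ have depth one, so $\mathrm{gap}/T$ is a statistic. On $\mathcal W$ the gap is $O(w)$. This proves the claim when $h<d^{0.9}$, since then $N\le d^{0.9}+1$.

Suppose $h\ge d^{0.9}$, and condition on $\omega$. Split $[\tau-w,\tau+(R+2)w]$ into $\lceil d^{2\gamma}\rceil$ equal cells. Put $\zeta=d^{-0.1}$ and $\bar X_y=X_y/\rho_y$. For $v$ and the hubs, $\Lambda(t_y^\circ)=(1+O(\sigma))\bar X_y$ whenever $t_y^\circ$ is finite.

With probability $1-O(d^{-2\gamma})$, the variable $\bar X_v$ is at most $(\ln d)/(20H)$, and is more than $4\zeta$ away from zero and from the value of $\Lambda$ at every cell endpoint. Given such a value, each hub $y\in S$ independently has $\bar X_y\in[\bar X_v-2\zeta,\bar X_v-\zeta]$ with probability at least $d^{-0.2}$. Some hub does so, except with negligible probability.

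Since $\sigma\ln d=o(\zeta)$, on $\mathcal W$ this hub precedes $v$ by (4), and no cell endpoint lies between their infection times. Hence $\mathbb E\,\mathrm{gap}=O(wd^{-2\gamma})=O(d^{-1-\gamma})$, which proves the claim.

*Step 6: sampling.* Since $m\ge(\ln n)^7$, Hoeffding's inequality and a union bound over $e^{O(d^2)}$ sets show that, with high probability,
$$|f_v(S')-\mathbb E\varphi_v(S')|\le d^{-2.2}\quad\text{for all }v\text{ and all }|S'|\le Bd+1. \tag{12}$$
Together with (6) and Step 5, this proves (7).

Finally, apply Step 2 to the clean set $\{v\}$. With probability $1-O(d^{-6})$, node $v$ is infected within time $O(w)$ after one of its parents. So its true parent set has $f_v\ge1-O(w/L+d^{-2.2})=1-o(1/d)$. Summing over the typical nodes gives the claim about $F(G^*)$. ∎

## 4. Accuracy of NetInf

### 4.1 Precision and recall

Proposition 1 lets us follow the greedy algorithm step by step. Put $b_0=1-1/H$.

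**Theorem 1.** *In the model of Section 2, let $m\ge(\ln n)^7$ and $0<\varepsilon\le1/n$. Fix $b>0$ and let $k=\lfloor b|E^*|\rfloor$. Then, in probability,*
$$\operatorname{recall}(\hat G_k)\to\min\{1,(b-b_0)_+\},\qquad\operatorname{precision}(\hat G_k)\to\frac{\min\{1,(b-b_0)_+\}}b.$$
*In particular, the break-even point converges to $1/H$. With high probability, $F(\hat G_k)$ is at least $1-O(1/\log n)$ times the online bound.*

*Proof.* Take $B=2$ and a small $a_0$. We first follow the edges chosen into one typical node $v$. Since $F$ is a sum over heads, each of them maximizes the marginal gain of $f_v$.

Suppose the current set $S$ is admissible. Some hub with $\xi\ge H-\delta/2$ is still unused. By (7), its gain exceeds that of every node that is neither a hub nor a parent, by $\Omega(\delta/N^2)-O(d^{-\gamma}/N^2)>0$. So the next choice is a hub or a parent.

Hubs have $\xi=H+o(1)$ and parents have $\xi=1+o(1)$. The gain of a hub minus the gain of a parent, multiplied by $(W+a)^2$, is therefore
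$$\frac{a(H-1)(W+a)^2}{(W+a+H)(W+a+1)}-\frac{W+a}d+o(1). \tag{13}$$
This is positive when $W\le\sqrt d$. For larger $W$ it equals $a(H-1)-W/d+o(1)$.

Until a parent is chosen we have $a=1$. So only hubs are chosen until $W\ge(H-1-o(1))d$. By then $S$ contains $(b_0-o(1))d\ge d^{0.9}$ hubs. Since $a\le1$, no hub is chosen once $W\ge(H-1+o(1))d$. By induction, $S$ remains admissible for the first $(b_0+1-2a_0)d$ choices.

Fix $0<b<b_0+1-2a_0$. After $\lfloor bd\rfloor$ choices,
$$j/d=(b-b_0)_++o(1),\qquad W/d=\chi(b)+o(1),$$
where $\chi(b)=H\min(b,b_0)+(b-b_0)_+$. By (7), the gains of a hub and of a parent are now
$$\frac{aH+o(1)}{(d\chi(b))^2}\qquad\text{and}\qquad\frac{a+\chi(b)+o(1)}{(d\chi(b))^2}.$$
For $b\le b_0$ we have $a=1-o(1)$ and $\chi(b)\le H-1$. For $b\ge b_0$ we have $a+\chi(b)=H+o(1)$. In both cases the best gain is $(H+o(1))/(d\chi(b))^2$.

We now pass to the whole network. The gains of successive greedy steps are nonincreasing, so the steps with gain above $H/(d\chi(b))^2$ form an initial segment of the run. Since $\chi$ is strictly increasing, each typical node receives $(b+o(1))d$ edges in this segment. Of these, $((b-b_0)_++o(1))d$ are true.

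Any other node receives $O(d^2)$ edges in the segment, because its gains sum to at most one. By Lemma 1(d), these nodes receive $o(n)$ edges in total. The segment therefore has $(b+o(1))nd$ edges, of which $((b-b_0)_++o(1))nd$ are true.

With high probability $|E^*|=(1+o(1))nd$. Comparing $\hat G_k$ with the segments for slightly smaller and slightly larger $b$ proves the recall formula. Letting $a_0\to0$ covers all $b<b_0+1$, and monotonicity of recall covers the rest. The precision formula follows.

Finally, every gain remaining after $k$ steps is $O(d^{-2})$. So the online bound exceeds $F(\hat G_k)$ by $O(n/d)$. Also $F(\hat G_k)=\Omega(n)$, since the first edge into each typical node gains $H/(H+1)+o(1)$. ∎

**Stopping criterion.** Gomez-Rodriguez et al. [2010] suggest stopping when the score reaches a fixed fraction, 80–90%, of the online bound. In our setting, Theorem 1 shows that any fixed fraction below one is reached within $o(|E^*|)$ steps. The resulting recall tends to zero.

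**Where the true edges are.** The edges selected between steps $b_0|E^*|$ and $(b_0+1)|E^*|$ have precision and recall tending to one. On these networks, NetInf can be repaired by running it longer and discarding the edges that it ranks highest.

### 4.2 The approximation ratio needed for recovery

Let $\mathrm{OPT}$ be the largest value of $F$ over networks with at most $|E^*|$ edges.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $\theta\in(0,1)$ there are constants $\kappa_1,\kappa_2>0$ such that, with high probability:*

*(a) Some network with $|E^*|$ edges, none of them true, has score at least $(1-\kappa_1/\ln n)\,\mathrm{OPT}$.*

*(b) Every network with at most $|E^*|$ edges and score at least $(1-\kappa_2/\ln n)\,\mathrm{OPT}$ has recall at least $1-\theta$.*

*Proof.* (a) Give each typical node $v$ a set $S$ of $\lfloor d/2\rfloor$ hubs as parents. These edges are false. By (2), (5), (12) and Step 2 above,
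$$f_v(S)\ge(1-T/L)\Pr(t_S<t_v\le T)-d^{-2.2}=1-O(1/d).$$
Pad the network with arbitrary false edges, and use $\mathrm{OPT}\le n$.

(b) Suppose $G$ has at most $|E^*|$ edges and recall below $1-\theta$. Then at least $(\theta/2-o(1))n$ typical nodes each miss at least $\theta d/2$ of their parents. At most $(\theta/4+o(1))n$ nodes have $|S_v|>4d/\theta$. So at least $\theta n/5$ typical nodes miss $\theta d/2$ parents and have $|S_v|\le4d/\theta$.

Fix such a node $v$. Its set $S_v$ need not be admissible, so we compare it with a set that is. Take $B=16/\theta^2$ and let $S$ consist of $\lfloor Bd\rfloor$ hubs, so that $W=(1+o(1))HBd$. A union bound, (5) and (6) give
$$\begin{aligned}\Pr(t_v<t_{S_v})&\ge\Pr(t_v<t_S)-\sum_{u\in S_v\setminus S}\Pr(t_u<t_v<t_S)\\&\ge\frac1W\left[1-\frac{4d}\theta\cdot\frac HW-\Big(1-\frac\theta2\Big)-o(1)\right]=\frac{\theta/4-o(1)}W.\end{aligned}$$
On the event $t_v<t_{S_v}$ we have $\varphi_v(S_v)=0$. By (12), $f_v(S_v)\le1-\Omega(1/d)$. Hence $F(G)\le n-\Omega(n/d)$, whereas $\mathrm{OPT}\ge F(G^*)=n-o(n/d)$. ∎

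**Summing over all propagation trees.** The greedy algorithm of Gomez-Rodriguez and Schölkopf [2012] sums over propagation trees. Its score for node $v$ is
$$\ln\Big(1+\varepsilon^{-1}\sum_{u\in S:\ t_u<t_v<\infty}e^{-(t_v-t_u)}\Big).$$
Both theorems hold for this score under the stronger assumption $\varepsilon\le e^{-(\ln n)^4}$. To see this, divide the score by $\ln(1+n/\varepsilon)$. The result is monotone, submodular and $[0,1]$-valued. It vanishes when $t_v<t_S$, and it equals $1-O(d^{-3})$ when $t_S<t_v\le T$. The right side of (11) can then be replaced by $O(d^{-3})$, and the rest of the proofs is unchanged.

## 5. Further related work

The closest work is that of Gomez-Rodriguez et al. [2010] and Gomez-Rodriguez and Schölkopf [2012]. Both bound the objective value using the theorem of Nemhauser et al. [1978], and both measure accuracy by experiment. We know of no earlier theorem that determines the accuracy of either algorithm on a random network.

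Recovery guarantees are known for other estimators. Netrapalli and Sanghavi [2012] analyze maximum likelihood in a discrete-time model, and a different greedy rule on trees. Abrahao et al. [2013] give algorithms and lower bounds for the undirected version of the present model. Daneshmand et al. [2014] analyze regularized maximum likelihood under an incoherence condition, and Park and Honorio [2016] prove further lower bounds. These lower bounds concern a shortage of cascades. The failure in Theorem 1 persists with arbitrarily many cascades, on data from which the optimum of the same objective recovers almost every edge.

Balkanski et al. [2021] develop instance-specific certificates for the value of a submodular solution. Chatziafratis et al. [2017] give stability conditions under which greedy algorithms recover the optimal solution itself. Our results quantify the distance between these two goals in a natural statistical model.

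That well-connected individuals tend to be infected early is known; see Christakis and Fowler [2010]. The race in Section 3.3 is related to the Pólya urn descriptions of competing infections by Antunović et al. [2017] and Ahlberg et al. [2019]. Those works study infections started from random nodes. We need estimates that hold in one network for $n^{\Theta(d)}$ possible sets at once, with error $o(d^{-2})$, and Lemma 3 supplies them.

## 6. Conclusions

We determined the limiting precision–recall curve of NetInf on directed Erdős–Rényi networks of logarithmic degree, with exponential incubation times, $\varepsilon\le1/n$ and at least $(\ln n)^7$ cascades. The break-even point is the ratio of average to maximum in-degree. An approximation guarantee implies almost full recovery when its relative error is $o(1/\log n)$, and implies no recovery at a large constant times $1/\log n$.

These asymptotic results do not contradict the original simulations, which used about 1.4 edges per node and mean cascade sizes of roughly five to ten. We have not treated such small cascades, constant $\varepsilon$, or power-law incubation times. The formula $1/H$ suggests that large cascades on networks with heavy-tailed degrees are harder still for greedy selection, but that remains unproved.

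## References

Abrahao, B., Chierichetti, F., Kleinberg, R., and Panconesi, A. 2013. Trace complexity of network inference. In *KDD*. arXiv:1308.2954.

Ahlberg, D., Deijfen, M., and Janson, S. 2019. Competing first passage percolation on random graphs with finite variance degrees. *Random Structures & Algorithms*. arXiv:1711.02902.

Antunović, T., Dekel, Y., Mossel, E., and Peres, Y. 2017. Competing first passage percolation on random regular graphs. *Random Structures & Algorithms*.

Balkanski, E., Qian, S., and Singer, Y. 2021. Instance specific approximations for submodular maximization. arXiv:2102.11911.

Burkholder, D. L. 1988. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.

Chatziafratis, V., Roughgarden, T., and Vondrák, J. 2017. Stability and recovery for independence systems. arXiv:1705.00127.

Christakis, N. A. and Fowler, J. H. 2010. Social network sensors for early detection of contagious outbreaks. *PLoS ONE* 5.

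Daneshmand, H., Gomez-Rodriguez, M., Song, L., and Schölkopf, B. 2014. Estimating diffusion network structures: Recovery conditions, sample complexity & soft-thresholding algorithm. In *ICML*. arXiv:1405.2936.

Gomez-Rodriguez, M., Leskovec, J., and Krause, A. 2010. Inferring networks of diffusion and influence. In *KDD*. Extended version, arXiv:1006.0234.

Gomez-Rodriguez, M. and Schölkopf, B. 2012. Submodular inference of diffusion networks from multiple trees. In *ICML*. arXiv:1205.1671.

Janson, S. 1999. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing* 8.

Leskovec, J., Krause, A., Guestrin, C., Faloutsos, C., VanBriesen, J., and Glance, N. 2007. Cost-effective outbreak detection in networks. In *KDD*.

Nemhauser, G., Wolsey, L., and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions. *Mathematical Programming* 14.

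Netrapalli, P. and Sanghavi, S. 2012. Finding the graph of epidemic cascades. arXiv:1202.1779.

Park, K. and Honorio, J. 2016. Information-theoretic lower bounds for recovery of diffusion network structures. arXiv:1601.07932.
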